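\documentclass[reqno]{amsart}
\usepackage{mathtools}
\usepackage[hidelinks]{hyperref}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}

\title[Essential convergence rate at degenerate minima]{Essential convergence rate of the gradient flow at degenerate minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{optimization, gradient flow, time rescaling, linear stability, convex analytic functions}

\begin{abstract}
The essential convergence rate of an ODE is meant to be the best rate of its stable discretizations. We show that at a degenerate minimum it is neither an upper nor a lower bound. For one convex polynomial in two variables it is exponential, while the best stable Euler rate is $\Theta(k^{-40})$. After an arbitrarily small change of a parameter it is $\Theta(t^{-24})$, while stable Euler steps converge exponentially. We then measure stability along the whole step, and prove that the resulting rate is exact for every convex analytic function of two variables with a degenerate isolated minimum. In three variables this fails.
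\end{abstract}
\maketitle

\section{Introduction}
Gradient descent
\begin{equation}\label{euler}
z_{k+1}=z_k-h_k\nabla f(z_k)
\end{equation}
is the explicit Euler method for the gradient flow $\dot z=-\nabla f(z)$. A change of the time variable gives the flow any convergence rate we like (cf.~\cite{WWJ}), so its rate alone says little about \eqref{euler}. Ushiyama, Sato and Matsuo~\cite{USM1} proposed to choose the time variable in which the Jacobian has spectral radius $\Theta(1)$. They called the rate in this variable the \emph{essential convergence rate}, and argued that stable discretizations can attain it and cannot exceed it.

One of their examples is $f(x)=x^4/4$. The Hessian vanishes at the minimizer, so the spectral radius is evaluated along the solution, and the essential rate is exponential. The prediction is correct here: Ho et al.~\cite{Ho} and Berahas, Roberts and Roosta~\cite{BRR} obtained linear convergence from growing steps for homogeneous objectives of this kind. Other degenerate minima have been treated with a different kind of step. Davis, Drusvyatskiy and Jiang~\cite{DDJ} (see also~\cite{DD}) obtained nearly linear convergence under quartic growth, using long steps that leave the stability domain.

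These works leave the following question open. \emph{When a minimum is flat to different orders in different directions, is the essential rate the true rate of stable discretizations, and if not, what is?} The later worst-case theory~\cite{USM2} does not settle it. Its limitation theorem assumes that the normalized spectral radius stays large along the numerical solution, which is the point at issue.

In this paper, we answer the question for the gradient flow. Theorem~\ref{counter} shows that the essential rate can be exponentially wrong in either direction, for convex polynomials in two variables and on open sets of initial points. Theorem~\ref{main} gives a modified rate with matching upper and lower bounds for all convex analytic functions of two variables with a degenerate isolated minimum. Proposition~\ref{three} shows that the dimension cannot be raised. All lower bounds concern steps restricted by stability; they are not oracle lower bounds.

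\section{Preliminary: stability}
Throughout, $f$ is real-analytic on $\RR^d$ and convex on a ball around the origin. The origin is its only minimizer in that ball, and $f(0)=0$. We consider solutions of the gradient flow that converge to the origin, and sublevel sets are taken inside the ball. We write $\rho(z)$ for the spectral radius of $\nabla^2f(z)$. The symbols $\lesssim$ and $\asymp$ mean $O$ and $\Theta$, near the origin or for large time. Their constants may depend on $f$ and on the solution or sequence considered.

\begin{dfn}
The step $z\mapsto z-h\nabla f(z)$, $h>0$, is \emph{stable} if $h\rho(z)\le2$. It is \emph{segment-stable} if
\[
h\,\rho\bigl(z-s\nabla f(z)\bigr)\le1\qquad(0\le s\le h).
\]
We denote by $1/\rho_*(z)$ the largest segment-stable step size at $z$.
\end{dfn}

Stability is the condition of~\cite{USM1}: the eigenvalues of $-h\nabla^2f(z)$ lie in the stability domain of the Euler method (cf.~\cite{HW}). The step $1/\rho_*$ is an analogue, for the spectral radius, of the strongly adapted step sizes of Mishkin et al.~\cite{Mishkin}.

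On a segment-stable step, Taylor's formula gives
\begin{equation}\label{descent}
f\bigl(z-s\nabla f(z)\bigr)\le f(z)-\tfrac s2|\nabla f(z)|^2\qquad(0\le s\le h).
\end{equation}
Thus, for small $z\ne0$, the segment stays in the sublevel set of $z$. The function $\rho_*$ is positive and continuous there, and equals the maximum of $\rho$ on the longest admissible segment.

\begin{rem}
An Euler step of size $h$ for $\dot z=-\dot\alpha(t)\nabla f(z)$ is the step \eqref{euler} of size $h\dot\alpha(t)$, with the same stability condition. Hence statements about all step sizes in \eqref{euler} cover all time rescalings.
\end{rem}

\section{Essential convergence rate at degenerate minima}
As in the example $x^4/4$ of~\cite{USM1}, we evaluate the spectral radius along a solution.

\begin{dfn}
Let $z(t)$ be a solution, and let $\alpha$ be a time rescaling with $\dot\alpha(t)\rho(z(\alpha(t)))\asymp1$. A function $\beta$ with $f(z(\alpha(t)))\asymp\beta(t)$ is an \emph{essential rate} of the solution. Replacing $\rho$ by $\rho_*$ defines the \emph{segment rate}.
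\end{dfn}

Both rates are determined up to linear changes of time. If the radius is $\asymp t^{-\gamma}$, we can take $\alpha(t)=t^{1/(1-\gamma)}$ for $\gamma<1$, and $\alpha(t)=\re^t-1$ for $\gamma=1$.

We use a theorem of Schulz~\cite{Schulz} on smooth convex functions that vanish to finite order along every line through the minimizer; our $f$ is such a function. After a rotation, there are even integers $m_1\le\dots\le m_d$ and a polynomial $P$, positive away from the origin, such that
\[
\varepsilon^{-1}f(\varepsilon^{1/m_1}z_1,\dots,\varepsilon^{1/m_d}z_d)\to P(z)\qquad(\varepsilon\downarrow0).
\]
Since $f$ is analytic, the derivatives also converge locally uniformly. Put $p=m_1$ and $q=m_d$. These are the smallest and largest orders of vanishing of $f$ along lines. We assume that the minimum is \emph{degenerate}, that is, $q\ge4$.

By scaling and compactness,
\begin{equation}\label{size}
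f\asymp\sum_i|z_i|^{m_i},\qquad|\partial_if|\lesssim f^{1-\frac1{m_i}},\qquad|\partial_i\partial_jf|\lesssim f^{1-\frac1{m_i}-\frac1{m_j}}.
\end{equation}
Differentiating the identity $\sum_jz_j\partial_jP/m_j=P$ gives
\begin{equation}\label{ident}
\sum_j\frac{z_j}{m_j}\partial_i\partial_jf=\Bigl(1-\frac1{m_i}\Bigr)\partial_if+o\bigl(f^{1-\frac1{m_i}}\bigr).
\end{equation}
For $P$ the error term is absent, so $\nabla P$ and $\nabla^2P$ do not vanish away from the origin. Together with \eqref{descent} and \eqref{size}, this yields
\begin{equation}\label{range}
f^{1-2/q}\lesssim\rho\le\rho_*\lesssim f^{1-2/p}.
\end{equation}

Write $z=(x,y)$, where $y$ collects the coordinates with $m_i=q$. We call a solution \emph{slow} if $\liminf_{t\to\infty}f(z(t))/|y(t)|^q<\infty$. (Slow and fast solutions are a familiar distinction; see e.g.~\cite{GGH}.) Consider
\[
\cC=\bigl\{z:\ 0<f(z)\le\min(\varepsilon,K|y|^q)\bigr\},
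\]
on which $f\asymp|y|^q$. The next proposition shows that, in $\cC$, only the elapsed time matters.

\begin{prop}\label{cone}
Let $K$ be large, and then $\varepsilon$ small.
\begin{enumerate}
\item The flow and all segment-stable steps leave $\cC$ invariant. The whole segment lies in $\cC$, and on it $y$ changes by at most $|y|/2$.
\item Along the flow in $\cC$ we have $|y|^{2-q}\asymp|y_0|^{2-q}+t$. The same holds for segment-stable sequences, with $t=\sum_{j<k}h_j$ and constants independent of the steps.
\item The initial points of slow solutions form a nonempty open set. If $p=q$, every nonconstant solution is slow. If $d=2$, at most two nonconstant trajectories are not slow.
\end{enumerate}
\end{prop}

\begin{proof}
(1) Put $e=|\nabla_yf|/|y|$, so that $e\lesssim|y|^{q-2}$ on $\cC$. There the vector $(z_j/m_j)_j$ has norm $(1+o(1))|y|/q$. The $y$-components of \eqref{ident}, with \eqref{range}, give $(q-1)e\le(1+o(1))\rho$. Hence $e\le\rho/2$, and on the segment $z(s)$ we have $|y(s)-y|\le se|y|\le|y|/2$. This proves invariance when $f(z)\le2^{-q}K|y|^q$.

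Otherwise $f(0,y)\le f(z)/2$, because $K$ is large. Then $p<q$, and convexity gives $x\cdot\nabla_xf\ge f/2$. If $q'<q$ is the largest order among the $x$-coordinates, it follows that $|\nabla f|^2/f\gtrsim f^{1-2/q'}$. For small $\varepsilon$ this gives $|\nabla f|^2/f\ge2qe$. By \eqref{descent},
\[
f(z(s))\le(1-qse)f(z)\le K|y|^q(1-se)^q\le K|y(s)|^q.
\]
The same inequality $|\nabla f|^2/f\ge2qe$ gives invariance for the flow.

(2) Convexity gives $|\nabla f|\ge f/|z|\gtrsim f^{1-1/q}$. By \eqref{descent}, a step increases $f^{-(1-2/q)}\asymp|y|^{2-q}$ by at least a constant times $h$. Since $he\le1/2$, it increases $|y|^{2-q}$ by at most a constant times $h$. The flow is treated in the same way.

(3) A slow solution eventually lies in $\cC$ for some $K$, hence in the interior of the set obtained by doubling $K$. This proves openness, and the case $p=q$ is clear.

Let $d=2$ and $p<q$. A solution that is not slow eventually lies in $\{|y|^q\le\eta|x|^p\}$, with $\eta$ as small as we wish. There $xf_x\ge f/2\asymp|x|^p$. So the trajectory is a graph over one side of the $x$-axis, solves $dy/dx=f_y/f_x$, and tends to the origin. By \eqref{size}, $|\partial_y(f_y/f_x)|\lesssim|x|^{1-2p/q}$, which is integrable at $0$. By Gronwall's inequality there is at most one such graph on each side.
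\end{proof}

We can now state the positive result.

\begin{thm}\label{main}
Suppose that $d\le2$, or $p=2$, or $p=q$. For every slow solution $z(t)$ there is a rational $\gamma\in[0,1]$ with $\rho_*(z(t))\asymp t^{-\gamma}$. Its segment rate is
\[
\beta(t)=t^{-\frac{q}{(q-2)(1-\gamma)}}\quad(\gamma<1),\qquad\beta(t)=\re^{-\frac{q}{q-2}t}\quad(\gamma=1).
\]
If $T$ is large and $z_0$ is close enough to $z(T)$, the following hold.
\begin{enumerate}
\item[(a)] Every segment-stable sequence starting at $z_0$ satisfies $f(z_k)\gtrsim\beta(C_1k)$ for some $C_1>0$.
\item[(b)] For small $\theta>0$, the steps $h_k=\theta t_k^\gamma$, where $t_0=T$ and $t_{k+1}=t_k+h_k$, are segment-stable. They give $f(z_k)\lesssim\beta(C_2k)$ for some $C_2>0$.
\end{enumerate}
The number $\gamma$ depends only on $f$ and, when $d=2$ and $2<p<q$, on the eventual sign of $y(t)$. If $p=2$ or $p=q$, the segment rate is also the essential rate.
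\end{thm}

Let us explain what this says. Part (a) applies to all segment-stable steps, however they are chosen from knowledge of $f$ and of the iterates. Part (b) matches it with a predetermined schedule. Since finitely many short steps lead from $z(0)$ to a neighborhood of $z(T)$, the rate is also attained from $z(0)$. The idea of the proof is that, in the plane, every slow solution is drawn to the place where $\rho_*$ is smallest for the given $y$.

\begin{rem}
By \eqref{range}, the exponent of $\beta$ is at least $pq/(2(q-p))$ when $p<q$. Thus, if the Hessian vanishes at the minimizer, the steps in (b) give $f(z_k)=o(k^{-2})$.
\end{rem}

\begin{proof}
Choose $K$ so that $z(t)$ is eventually interior to $\cC$; we may decrease $\varepsilon$ whenever needed. If $d=2$ and $p<q$, we keep only the invariant half of $\cC$ that contains the solution, say $y>0$. It suffices to find a rational $b\in[0,q-2]$, a number $\theta_0>0$, and a set $\cN\subset\cC$ that is a neighborhood of $z(t)$ for all large $t$, such that:
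\begin{enumerate}
\item[(A)] $\rho_*\gtrsim|y|^b$ on $\cC$;
\item[(B)] every step from $\cN$ with $h\le\theta_0|y|^{-b}$ is segment-stable and ends in $\cN$.
\end{enumerate}
Indeed, put $\gamma=b/(q-2)$. Then (A), (B) and Proposition~\ref{cone} give $\rho_*(z(t))\asymp t^{-\gamma}$ and $f(z(t))\asymp t^{-q/(q-2)}$. For a segment-stable sequence, Proposition~\ref{cone} gives $|y_k|^{2-q}\asymp t_k:=T+\sum_{j<k}h_j$. By (A), $t_{k+1}-t_k\lesssim t_k^\gamma$, which proves (a). By induction, the steps in (b) obey the bound in (B), which proves (b). Any two slow solutions on the same side lie eventually in the same $\cC$, and the construction below gives them the same $b$.

If $p=2$ or $p=q$, then $\rho\asymp\rho_*\asymp f^{1-2/p}$ by \eqref{range}. (For $p=2$ we use $\rho(0)>0$.) We take $b=q-2q/p$ and $\cN=\cC$. So let $d=2$ and $4\le p<q$, and put $\nu=q/p$.

\smallskip
\emph{Step 1: the curve on which $\rho_*$ is smallest.}
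Near the origin, $\rho_*$ is defined by a first-order formula in restricted analytic functions, so it is globally subanalytic. Such functions admit subanalytic choices of minimizers, and subanalytic functions of one variable have convergent Puiseux expansions~\cite{DM}. Hence there is a Puiseux series $\chi(y)=O(y^\nu)$ that minimizes $\rho_*(\cdot,y)$ over the slice of $\cC$, and $\rho_*(\chi(y),y)\asymp y^b$ with $b$ rational. This is (A).

By \eqref{range}, $q-2\nu\le b\le q-2$. If $b=q-2\nu$, then (B) holds with $\cN=\cC$. From now on let $b>q-2\nu$.

Expand $f_{xx}(\chi(y)+u,y)=\sum_jc_j(y)u^j$. The $c_j$ are Puiseux series, with $c_0=O(y^b)$ and $c_{p-2}(0)\ne0$. Let
\[
\omega=\max_{1\le j\le p-2}\frac{b-\operatorname{ord}c_j}{j},\qquad\text{so that}\quad\omega\ge\frac b{p-2}>\nu,
\]
and introduce $r=(x-\chi(y))/y^\omega$. The terms with $j>p-2$ are $o(y^b)$ for bounded $r$. Therefore
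\begin{equation}\label{profile}
y^{-b}f_{xx}\bigl(\chi(y)+y^\omega r,y\bigr)\to\pi(r)\qquad(y\downarrow0)
\end{equation}
locally uniformly, where $\pi$ is a nonconstant, nonnegative polynomial.

\smallskip
\emph{Step 2: this curve is almost a trajectory.}
Put $G=f_x-\chi'(y)f_y$. We claim that
\begin{equation}\label{almost}
|G(\chi(y),y)|\lesssim y^{\omega+b},\qquad|\chi''(y)|\,y^{2q-2}\lesssim y^{\omega+2b}.
\end{equation}
Take the longest segment-stable step from $(\chi(y),y)$, of size $h\asymp y^{-b}$. On the segment, $y(s)\asymp y$ and $f_{xx}\le1/h\lesssim y(s)^b$. Since $\pi(\pm\infty)=\infty$ and $r$ starts at $0$, \eqref{profile} and continuity keep $r$ bounded. So $u(s)=x(s)-\chi(y(s))$ is $O(y^\omega)$ on $[0,h]$.

In particular $h|f_x|\lesssim y^\nu$ at the starting point, and $|xf_x|\lesssim y^{2\nu+b}=o(y^q)$. Convexity gives $xf_x+yf_y\ge f$, so $f_y\asymp y^{q-1}$ there. Now
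\[
u(0)=0,\qquad u'(0)=-G,\qquad u''(s)=-\chi''(y(s))f_y^2,
\]
and $|\chi''(y(s))|\asymp|\chi''(y)|$. The second difference $u(h)-2u(h/2)+u(0)$ gives the second bound in \eqref{almost}. Taylor's formula for $u(h)$ then gives the first.

\smallskip
\emph{Step 3: the flow enters a tube around the curve.}
By Weierstrass preparation, $f_{xx}$ is a positive unit times a polynomial of degree $p-2$ in $x$. All norms on polynomials of this degree are equivalent. Hence the mean of $f_{xx}(\cdot,y)$ between $\chi$ and $\chi+u$ is at least a fixed multiple of its maximum on $[\chi-|u|,\chi+|u|]$. On $\cC$, \eqref{size} gives
\[
\partial_xG=f_{xx}-\chi'f_{xy}=f_{xx}+O(y^{q-2})=f_{xx}+O(y^b).
\]
Put $g=G/y^{\omega+b}$. We integrate in $x$ and use \eqref{profile} and \eqref{almost}. For every $M$ we obtain an $R\ge2$ such that, in $\cC$ and for small $y$,
\begin{equation}\label{restore}
g/r\ge M\quad(|r|\ge R),\qquad|g|\le C_R\quad(|r|\le2R).
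\end{equation}
Since $|f_y|/y\lesssim y^b$ on $\cC$, the flow satisfies $\dot r=-y^b(g+O(|r|))$. Also $\int y^b\,dt=\infty$, because $y^b\gtrsim1/t$. If $M$ is large, the solution therefore enters $|r|\le R$ and stays there.

\smallskip
\emph{Step 4: Euler steps stay in the tube.}
Let $\cN=\cC\cap\{|r|\le2R\}$, and consider $z-s\nabla f(z)$ with $z\in\cN$ and $\sigma=sy^b\le\theta_0$. Then $y(s)=y(1+O(\sigma))$. By \eqref{almost},
\[
x(s)-\chi(y(s))=y^\omega\bigl(r-\sigma g+O(\sigma^2)\bigr).
\]
If $\theta_0C_R\le1$, it follows that
\[
r(s)=r-\sigma g+O\bigl(\sigma(1+|r|)\bigr),
\]
with a constant independent of $M$ and $R$. For large $M$, \eqref{restore} gives $|r(s)|\le|r|$ when $R\le|r|\le2R$. For small $\theta_0$, it gives $|r(s)|\le2R$ when $|r|\le R$.

So the whole segment lies in $|r|\le2R$. There $\rho\le f_{xx}+f_{yy}\lesssim y^b$ by \eqref{profile} and \eqref{size}. After decreasing $\theta_0$, the step is segment-stable, and it stays in $\cC$ by Proposition~\ref{cone}. This is (B).
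\end{proof}

\section{Illustrating examples}
We first show that Theorem~\ref{main} is false with the essential rate and ordinary stability. For $5.9\le c\le6$, let
\[
f_c(x,y)=\frac{(1+y^2)(x-y^6)^4}{4}+\frac{Q^8+\Lambda Q^{13}}{16},\qquad Q=cx^2+y^2.
\]

\begin{thm}\label{counter}
If $\Lambda$ is large enough, every $f_c$ is convex on $\RR^2$ and has the origin as its only minimizer. For every initial point with $y\ne0$, the following hold.
\begin{enumerate}
\item If $c=6$, the essential rate is $\re^{-8t/7}$. However, every stable Euler sequence converging to the origin satisfies $f_c(z_k)\gtrsim k^{-40}$, and this rate is attained.
\item Let $c=6$. Take any explicit Runge--Kutta method of order at least two, with steps such that $h_k\rho$ is bounded over all stage points. If $y_k\ne0$ for all $k$, then $f_c(z_k)=o(k^{-40})$ is impossible.
\item If $c<6$, the essential rate is $t^{-24}$. However, if $x<y^6$ initially, some stable Euler sequence satisfies $f_c(z_k)\asymp(1-\delta_c)^{16k}$, where $0<\delta_c<1/100$.
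\end{enumerate}
\end{thm}

The Hessian is unusually small on the curve $x=y^6$. For $c=6$ the flow follows this curve, but straight steps fall off it. For $c<6$ the flow leaves the curve, but an Euler step of the right length is a chord of it.

\begin{proof}
We write $f=f_c$, and assume $y>0$ by symmetry. Put
\[
u=x-y^6,\quad w=1+y^2,\quad A=Q^7+\tfrac{13}8\Lambda Q^{12},\quad B=A+\tfrac12u^4-6wy^4u^3.
\]
Then $f_x=wu^3+cAx$ and $f_y=By$.

\smallskip
\emph{Convexity.}
The Hessian of the second term of $f$ lies between $AI$ and $150AI$. The second derivative of the first term in the direction $(v_1,v_2)$, with $\zeta=v_1-6y^5v_2$, is
\[
3wu^2\zeta^2+4yu^3\zeta v_2+\bigl(\tfrac12u^4-30wy^4u^3\bigr)v_2^2.
\]
We have $4|yu^3\zeta v_2|\le u^2\zeta^2+4y^2u^4v_2^2$ and $y^4|u|^3\le|y|^{1/2}(u^4+y^{14})$. Since $A\ge y^{14}$, the function $f$ is convex on a neighborhood of the origin independent of $\Lambda$ and $c$. Outside it, the Hessian of the first term and $B-A$ are both $O(|z|^{24})$, whereas $A\ge\Lambda|z|^{24}$. For large $\Lambda$, therefore, $f$ is convex everywhere and
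\begin{equation}\label{global}
\rho\ge f_{xx}\ge3wu^2+cA,\qquad|B|\le u^2+2A\qquad\text{on }\RR^2.
\end{equation}
Near the origin, $\rho\asymp u^2+y^{14}$. Where in addition $u=O(y^4)$, we have
\begin{equation}\label{local}
A,\ B=(1+o(1))y^{14},\qquad f_{yy}\ge(15-o(1))y^{14}.
\end{equation}

\smallskip
\emph{The flow and the step.}
Let $\tilde w=w+36wy^{10}-3y^6u$, which is $1+o(1)$. Let $D(\delta)=(1-\delta)^6-1+6\delta$. Then $D(\delta)\gtrsim\delta^2$ on $\RR$, and $D(\delta)\lesssim\delta^2$ for $|\delta|\le1$. Direct substitution gives
\begin{equation}\label{flow}
\dot u=-(\tilde wu^2+cA)u+(6-c)Ay^6.
\end{equation}
For an Euler step, with primes denoting the new point, $\delta=hB$ and $\lambda=1-h(\tilde wu^2+cA)$,
\begin{equation}\label{step}
y'=(1-\delta)y,\qquad u'=\lambda u+(6-c)hAy^6-y^6D(\delta).
\end{equation}
Here $p=4$ and $q=16$, and the two halves of the $x$-axis are the trajectories that are not slow. By Proposition~\ref{cone}, our solution satisfies $y\asymp t^{-1/14}$ and $f\asymp y^{16}\asymp t^{-8/7}$. In particular $u=O(y^4)$.

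\smallskip
\emph{Proof of (3).}
For $r=u/y^{20/3}$, \eqref{local} and \eqref{flow} give
\[
\dot r=y^{40/3}\bigl(-(1+o(1))r^3+o(1)r+6-c+o(1)\bigr).
\]
Since $y^{40/3}\asymp t^{-20/21}$ is not integrable, $r\to(6-c)^{1/3}$. Hence $\rho\asymp t^{-20/21}$. We can take $\alpha(t)=t^{21}$, and the essential rate is $t^{-24}$.

If $u<0$ initially, the solution reaches $u>0$ in finite time. So does the Euler polygon with sufficiently short steps, which are stable and keep $y>0$. We shorten the crossing step so that it ends on $u=0$.

On this curve $B=A$, and \eqref{step} gives $u'=y^6((6-c)\delta-D(\delta))$. The bracket is positive for small $\delta>0$. It is negative at $\delta=1/100$, since $D(1/100)>1/1000$. Let $\delta_c$ be a root in between, and take $h_k=\delta_c/A(z_k)$ from then on. All further iterates lie on $u=0$, where $\rho\le150A$. So $h_k\rho\le3/2$, and $y_{k+1}=(1-\delta_c)y_k$.

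\smallskip
\emph{Proof of (1).}
Now $c=6$. By \eqref{flow}, $|u|\lesssim t^{-1/2}$, so $\rho\asymp1/t$ and the essential rate is $\re^{-8t/7}$.

The curve $u=0$ is a slow trajectory. On a segment issuing from it, $u(s)=-y^6D(sA)$, so $\rho\asymp s^4y^{68}+y^{14}$ while $sA\le1/2$. Thus $\rho_*\asymp y^{68/5}$ on the curve. Theorem~\ref{main} gives $\gamma=34/35$, and shows that the rate $k^{-40}$ is attained.

For the lower bound, take any stable sequence converging to the origin. By \eqref{global}, $|\delta|\le2/3$, so $y_k>0$ for all $k$. Also
\begin{equation}\label{stab}
hu^2+2hA\le2/3.
\end{equation}
In the rest of the argument $k$ is large.

First we show that eventually $|u|\le y^4$. If $|u|>y^4$, then $A$ and $B$ are $o(u^2)$, and \eqref{step} gives
\[
|u'|/y'^4\le(1-hu^2/2)\,|u|/y^4.
\]
If this case persisted, then $\sum h_ku_k^2<\infty$. Hence $\sum|\delta_k|<\infty$, contradicting $y_k\to0$. If instead $|u|\le y^4$, then \eqref{local} and stability give $0<\delta\le2/15+o(1)<1/7$. With \eqref{stab} we get
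\begin{equation}\label{lam}
-\tfrac14\le\tfrac13-4hA-o(1)\le\lambda\le1-5\delta.
\end{equation}
So $|\lambda|\le1-5\delta$, and $|u'|\le(1-4\delta)y^4\le y'^4$. The region $|u|\le y^4$ is therefore reached and never left.

Next, $u\le0$ implies $u'<0$. This is clear if $\lambda\ge0$. If $\lambda<0$, then $hA\gtrsim1$ by \eqref{lam}. In that case $\delta\asymp1$ and $|u|\lesssim h^{-1/2}\lesssim y^7$, so the term $-y^6D(\delta)$ dominates. Hence $u_k$ eventually has a constant nonzero sign.

Put $\sigma=hy^{68/5}$. Then $\delta=(1+o(1))\sigma y^{2/5}$ and $y'^{-2/5}-y^{-2/5}\lesssim\sigma$. It remains to prove
\begin{equation}\label{sum}
\sum_{j<k}\sigma_j\lesssim k,
\end{equation}
since this gives $y_k\gtrsim k^{-5/2}$ and $f(z_k)\gtrsim k^{-40}$.

If the sign is positive, then $y^6D(\delta)<u\lesssim h^{-1/2}$. This means $h^{5/2}y^{34}\lesssim1$, that is, $\sigma\lesssim1$.

If the sign is negative, put $\xi=-u/y^{34/5}>0$. Then $\sigma\xi^2=hu^2\le2/3$, and for a constant $\kappa>0$,
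\[
\xi'=\bigl(\lambda\xi+y^{-4/5}D(\delta)\bigr)(1-\delta)^{-34/5},\qquad y^{-4/5}D(\delta)\ge\kappa\sigma^2.
\]
Fix $M\ge1$ with $\kappa M^2\ge2$. If $\sigma>M$, then $\xi\le1$ and $\xi'\ge1$. As $\sigma\le\xi^{-2}$, we obtain $\sigma+\xi'^{-2}-\xi^{-2}\le1$.

If $\sigma\le M$, then $\delta=o(1)$ and $\lambda=1-(1+o(1))\sigma\xi^2-(6+o(1))\delta$. Because $34/5>6$, we obtain $\xi'\ge\xi(1-\frac54\sigma\xi^2)$. Since $\frac54\sigma\xi^2\le\frac56$, this gives $\xi'^{-2}-\xi^{-2}\lesssim\sigma\le M$.

In both cases $\sigma+\xi'^{-2}-\xi^{-2}$ is bounded above by a constant. Summation proves \eqref{sum}.

\smallskip
\emph{Proof of (2).}
Suppose that $f(z_k)=o(k^{-40})$. In one step, denote the values of $x,y,u,A,B$ at stage $i$ by $X_i,Y_i,U_i,A_i,B_i$. By \eqref{global}, the quantities $h(1+Y_i^2)U_i^2$, $hA_i$ and $hB_i$ are bounded. Induction over the stages gives $|Y_i|\lesssim|y|$ and $|X_i|+|U_i|\lesssim|u|+y^6$. It follows that $h|B_i|\lesssim hy^{14}+|U_i|$, and
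\[
|y'/y-1|\lesssim hy^{14}+|u|+y^6.
\]

Since the order is at least two, some node of the method is nonzero. The first such node $\mu$ belongs to a stage of the form $z-\mu h\nabla f(z)$. Applying \eqref{step} to this stage gives
\[
y^6(hB)^2\lesssim|u|+|U_i|\lesssim h^{-1/2}.
\]
If $|u|\le y^4$, this and \eqref{local} give $h\lesssim|y|^{-68/5}$. Otherwise the same bound follows from $h\lesssim u^{-2}\le y^{-8}$. Therefore
\[
|y_{k+1}/y_k-1|\lesssim|y_k|^{2/5}+|u_k|\lesssim f(z_k)^{1/40}=o(1/k).
\]
Hence $|y_k|\ge k^{-o(1)}$, which contradicts $y_k^{16}\lesssim f(z_k)$.
\end{proof}

\begin{rem}
In case (3), $\sum_{j<k}h_j\asymp(1-\delta_c)^{-14k}$, so the elapsed essential time grows exponentially in $k$. The $O(k)$ bound of~\cite{USM1} thus needs the lower bound on the spectral radius at the numerical solution, not only at the exact one. This is assumption (iii) of~\cite[Theorem~2]{USM2}. Our example shows that at a degenerate minimum this assumption can fail even though both solutions have the same limit.
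\end{rem}

Next, we show that Theorem~\ref{main} does not extend to $d=3$. In the variables $(x,v,y)$, let
\[
f=\frac{x^4}4+\frac{Q^4}8,\qquad Q=y^2+2v^2+4(v-y^2-x)^2+8x^2.
\]
Since $Q$ is nonnegative and strongly convex near the origin, $f$ is convex there, with $p=4$ and $q=8$. Put $e=v-y^2$ and $N=\max(|e|,2|x|)$, and let $U=\{0<y<\varepsilon,\ N\le y^2\}$.

\begin{prop}\label{three}
For small $\varepsilon$, every solution starting in $U$ is slow and has segment rate $\re^{-4t/3}$. However, every segment-stable sequence starting in $U$ satisfies $f(z_k)\gtrsim k^{-28}$.
\end{prop}

\begin{proof}
Put $A=Q^3$, $\delta=hA$, $m=e-x$ and $\kappa=1+4y^2$. On $U$ we have $A\asymp y^6$, $f\asymp y^8$ and $m=O(y^2)$. An Euler step reads
\begin{align*}
x'&=(1-hx^2-12\delta)x+4\delta e,\\
e'&=(1-2\delta-4\kappa\delta)e+4\kappa\delta x-\delta^2y^2(1-8m)^2,\\
y'&=\bigl(1-\delta(1-8m)\bigr)y.
\end{align*}
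Segment stability and $f_{xx}\ge3x^2+12A$ give $hx^2+12\delta\le1$. Hence $N'\le(1-4\delta)N+2\delta^2y^2$. Also $(1-3\delta)y^2\le y'^2<y^2$, so $U$ is invariant.

For the flow, the same formulas to first order in $h$ show that $N/y^2$ and $N/y^3$ are nonincreasing. They also give $y\asymp t^{-1/6}$. On a segment of length at most $y^{-6}$ issuing from the solution, $x=O(y^3)$ and the other coordinates are $O(y)$, so $\rho\lesssim y^6$. With \eqref{range}, this gives $\rho_*\asymp y^6\asymp1/t$, and the segment rate is $\re^{-4t/3}$.

For a segment-stable step, both ends satisfy $|x|,|x'|\le h^{-1/2}\lesssim y^3\delta^{-1/2}$. The first two formulas above then yield
\begin{equation}\label{win}
|e|\lesssim y^3\delta^{-3/2},\qquad e'\le\lambda e+O(y^3)-\tfrac12\delta^2y^2,\qquad1-7\delta\le\lambda\le1.
\end{equation}
Let $Y=10y_k$; we may assume $Y<y_0$. Consider the $n\le k$ consecutive steps that start at points with $Y/10<y\le Y$. Each has $\delta\le1/12$, and the sum of their $\delta$'s lies between $1$ and an absolute constant. So at least two of them, say $i<j$, have $\delta\ge1/(2n)$. Moreover, any product of their $\lambda$'s is bounded below by a positive constant.

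By \eqref{win}, $|e_i|,|e_j|\lesssim n^{3/2}Y^3$. Iterating \eqref{win} from $i$ to $j$ gives
\[
e_j\le-c_0Y^2/n^2+O(n^{3/2}Y^3)
\]
for a constant $c_0>0$. Hence $n^{7/2}\gtrsim1/Y$. This gives $y_k\gtrsim k^{-7/2}$ and $f(z_k)\gtrsim k^{-28}$.
\end{proof}

In the last example, no single long step from the exact solution meets a large Hessian. The error of one step in the variable $v$ creates the stiffness that a later step meets in the variable $x$. A rate that is exact in all dimensions would have to account for this transfer of errors. We do not know whether such a rate can be read off from the exact solution.

\begin{thebibliography}{99}
\bibitem{BRR} A.~S. Berahas, L.~Roberts and F.~Roosta, Non-uniform smoothness for gradient descent, arXiv:2311.08615.
\bibitem{DD} D.~Davis and D.~Drusvyatskiy, A short proof of near-linear convergence of adaptive gradient descent under fourth-order growth and convexity, arXiv:2604.13393.
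\bibitem{DDJ} D.~Davis, D.~Drusvyatskiy and L.~Jiang, Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth, arXiv:2409.19791.
\bibitem{DM} L.~van den Dries and C.~Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996), 497--540.
\bibitem{GGH} M.~Ghisi, M.~Gobbino and A.~Haraux, A description of all possible decay rates for solutions of some semilinear parabolic equations, J. Math. Pures Appl. 103 (2015).
\bibitem{HW} E.~Hairer and G.~Wanner, Solving Ordinary Differential Equations II, 2nd ed., Springer, 1996.
\bibitem{Ho} N.~Ho, T.~Ren, S.~Sanghavi, P.~Sarkar and R.~Ward, An exponentially increasing step-size for parameter estimation in statistical models, arXiv:2205.07999.
\bibitem{Mishkin} A.~Mishkin, A.~Khaled, Y.~Wang, A.~Defazio and R.~M. Gower, Directional smoothness and gradient methods: convergence and adaptivity, arXiv:2403.04081.
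\bibitem{Schulz} H.~Schulz, Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms, Indiana Univ. Math. J. 40 (1991), 1267--1275.
\bibitem{USM1} K.~Ushiyama, S.~Sato and T.~Matsuo, Essential convergence rate of ordinary differential equations appearing in optimization, JSIAM Lett. 14 (2022), 119--122.
\bibitem{USM2} K.~Ushiyama, S.~Sato and T.~Matsuo, Essential convergence rates of continuous-time models for optimization methods, arXiv:2512.23317.
\bibitem{WWJ} A.~Wibisono, A.~C. Wilson and M.~I. Jordan, A variational perspective on accelerated methods in optimization, Proc. Natl. Acad. Sci. USA 113 (2016), E7351--E7358.
\end{thebibliography}

\end{document}
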